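# A Gap in the Effective Dimension of Honest Generalized Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much generalized random forests could gain from a better splitting rule. Suppose that a local moment equation is Lipschitz in $p$ covariates, but that its target depends on only $d<p$ of them. For bounded scores satisfying smoothness and non-degeneracy conditions, we find, up to constants, the best worst-case root mean squared error that an honest, axis-aligned forest can achieve at a point. The splitting rule is arbitrary and may know the distribution. We assume infinitely many trees, and that the minimum leaf size divided by the subsampling fraction exceeds a power of $\log n$. The answer is governed by the level sets of the target. If their connected components are convex, the effective dimension is $d$ and forests are minimax rate optimal. Otherwise it lies between $d+\frac12(p-d)$ and $d+\frac23(p-d)$, and no such forest is minimax rate optimal. Every value in this range occurs: the lower end for conditional average partial effects, even after exact local centering, and the others for median treatment effects in a randomized trial.

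## 1. Introduction

Generalized random forests, due to Athey, Tibshirani and Wager (2019), henceforth ATW, estimate a target $\theta(x)$ that is defined jointly with a nuisance parameter $\nu(x)$ through

$$\mathbb E\big[\psi_{\theta(x),\nu(x)}(O_i)\mid X_i=x\big]=0,\qquad x\in[0,1]^p. \tag{1}$$

The method rests on two design choices. Trees are split so as to follow variation in $\theta$, in the hope that the forest can disregard covariates on which $\theta$ does not depend. The leaves are then pooled into one set of weights, and (1) is solved once with these weights.

The theory in ATW does not reflect this hope. It requires splits along every covariate, and its central limit theorem needs subsamples of size $n^\beta$ with $\beta>\beta_{\min}$, where $\beta_{\min}\ge p/(p+1)$. One might suspect that a sharper analysis, or a better splitting rule, would replace $p$ by the number $d$ of covariates that affect $\theta$.

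This paper determines when that is possible. The obstacle is pooling: two populations with the same value of $\theta$ may have a mixture with a different value. Let $\Omega(h)$ be the largest such discrepancy between populations at distance at most $h$. We call a problem *flat* if $\Omega$ vanishes near zero, and *curved* otherwise.

We consider bounded, smoothly identified, non-degenerate scores, and honest forests with infinitely many axis-aligned trees that obey a mild condition on leaf and subsample sizes. In a flat problem, the best worst-case root mean squared error of such a forest is of order $n^{-1/(d+2)}$. In a curved problem, it is of order

$$\varepsilon_n=\inf_{0<h\le1}\ \max\Big\{\Omega(h),\ (nh^{p-d})^{-1/(d+2)}\Big\}. \tag{2}$$

The lower bound holds even when the splitting rule is designed with full knowledge of the distribution.

Curvature cannot be arbitrarily mild, as every curved problem has $h^2\lesssim\Omega(h)\lesssim h^{3/2}$. Say that a rate $n^{-1/(2+D)}$ has *effective dimension* $D$. Then the best forest removes either all $p-d$ irrelevant dimensions, or between a third and a half of them. Part of this loss is due to the method itself. In every curved problem, solving (1) separately in small cells and averaging the solutions beats all these forests by a power of $n$, at least along a subsequence of sample sizes.

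### 1.1. Related Work

Regression forests (Breiman, 2001) can adapt to sparsity under suitable conditions; see Biau (2012) and Syrgkanis and Zampetakis (2020). Lower bounds are known for the variance of non-adaptive forests (Lin and Jeon, 2006), for particular randomized partitions (Arlot and Genuer, 2014; Klusowski, 2021), and for greedy splitting (Cattaneo, Klusowski and Tian, 2022). The result closest in form to ours is that of Tan, Agarwal and Yu (2022). They bound the risk of a single honest regression tree with an oracle partition, and their exponent counts the relevant covariates. We treat whole forests and general moment equations, and the loss comes from the irrelevant covariates.

It is well known that pooling can bias an effect estimate (Greenland, Robins and Pearl, 1999). Our first application is an instance of the contamination bias of Goldsmith-Pinkham, Hull and Kolesár (2024). For forests, related concerns motivate the local centering of ATW, the orthogonal forests of Oprescu, Syrgkanis and Wu (2019), and the splitting rule of Ihlo and Behr (2026), which targets bias as well as heterogeneity. We determine how much of the bias splitting alone can remove. This question differs from that of minimax rates over all estimators, which Kennedy et al. (2024) study for conditional average treatment effects.

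The link between convex level sets and scalar estimating equations comes from the theory of elicitation (Osband, 1985; Lambert, Pennock and Shoham, 2008; Steinwart et al., 2014). Describing a rate through a modulus follows Donoho and Liu (1991). Our proofs use a change of measure in the style of Chapman and Robbins (1951), the linearization argument of Pakes and Pollard (1989), and the geometry of potential nearest neighbors from Lin and Jeon (2006). The averaging estimator is a partial mean in the sense of Newey (1994).

## 2. Forest Weights and Pooling

### 2.1. Forests with Arbitrary Splitting Rules

We observe $n$ independent copies of $(X,O)$ and fix a test point $x_0\in[0,1]^p$. The parameter $t=(\theta,\nu)$ ranges over a compact convex set $\mathcal B\subset\mathbb R^q$, and $\theta=\xi^\top t$ is its first coordinate.

As in Algorithm 1 of ATW, a tree draws disjoint index sets $J$ and $I$, each of size $s/2$, where $s\le n$ is even. It uses $J$ to choose the leaf $L$ containing $x_0$, and uses $I$ to populate that leaf. We let the number of trees be infinite, and set

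$$\tilde\alpha_i=\text{average over trees of }\ \frac{\mathbf 1\{i\in I,\ X_i\in L\}}{\#\{j\in I: X_j\in L\}},\qquad \alpha_i=\frac{\tilde\alpha_i}{\sum_j\tilde\alpha_j},$$

with $0/0=0$. The estimate $(\hat\theta,\hat\nu)$ is any point that minimizes $|\sum_i\alpha_i\psi_t(O_i)|$ over $\mathcal B$ to within $1/n$.

**Specification 1.** The leaf $L\ni x_0$ is an axis-aligned box, given by a symmetric measurable function of the observations in $J$ and by an independent random seed. It always contains at least $k\ge1$ points of $J$ or has volume at least $k/s$, where
$$nk/s\ge(\log n)^{100p}.$$

We have not optimized the exponent. Leaves may be arbitrarily large, and no balance or randomization of splits is required. For large $n$, the forests in the central limit theorem of ATW satisfy Specification 1 with $k=1$.

### 2.2. The Pooling Modulus

Let $\mathcal Q$ be the set of laws allowed for $O$ given $X$. For a signed measure $\Delta$, write
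$$\Delta f=\int f\,d\Delta,\qquad M_\Delta(t)=\Delta\psi_t,\qquad \|\Delta\|=\sup_{t\in\mathcal B}|M_\Delta(t)|.$$
Distances and connectedness in $\mathcal Q$ refer to this seminorm. Let $t(Q)$ be the root of $M_Q$, and let $T(Q)=\xi^\top t(Q)$ be the target. Given an interval $\Theta$ of target values, define

$$\Omega(h)=\sup\Big\{\big|T\big(\tfrac{Q+Q'}2\big)-T(Q)\big|:\ Q,Q'\in\mathcal Q,\ \ T(Q)=T(Q')\in\Theta,\ \ \|Q-Q'\|\le h\Big\}.$$

The problem is *flat* if $\Omega(h)=0$ for some $h>0$, and *curved* otherwise.

## 3. Asymptotic Analysis

We make three assumptions, each involving a constant $K\ge1$. The first two play the role of the identification and regularity conditions in ATW. Proofs are deferred to the appendices.

**Assumption 1** (Uniform identification). The set $\mathcal Q$ is closed under mixtures. For each $Q\in\mathcal Q$, the function $M_Q$ is twice continuously differentiable, with both derivatives bounded by $K$. It has a root $t(Q)$ at distance at least $1/K$ from the boundary of $\mathcal B$, and $|t-t(Q)|\le K|M_Q(t)|$ on $\mathcal B$.

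It follows that $V_Q=\nabla M_Q(t(Q))$ satisfies $|V_Q^{-1}|\le K$. We write $\phi_Q=-\xi^\top V_Q^{-1}\psi_{t(Q)}$ for the influence function.

**Assumption 2** (Bounded, nearly continuous score). We have $|\psi_t|\le K$ and, for all $Q\in\mathcal Q$, $t\in\mathcal B$ and $\delta>0$,
$$Q\sup_{|t'-t|\le\delta}|\psi_{t'}-\psi_t|^2\le K\delta^{1/2}.$$
Suprema over $t$ are measurable.

This covers bounded Lipschitz scores, and also quantile scores when densities are bounded.

**Assumption 3** (No critical points). The set $\Theta\subset T(\mathcal Q)$ is a compact interval of positive length. Whenever $T(Q)\in\Theta$, there are $Q^+,Q^-\in\mathcal Q$ with $Q^\pm\le KQ$ and $\pm Q^\pm\phi_Q\ge1/K$.

In words, the target can be moved up or down without leaving the model.

For $0\le d<p$, let $\mathcal P_d$ consist of the laws of $(X,O)$ with the following properties:

- $X$ has a density between $1/K$ and $K$;
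- the conditional laws $Q_x$ lie in $\mathcal Q$ and satisfy $\|Q_x-Q_{x'}\|\le|x-x'|_\infty$;
- $\theta(x)=T(Q_x)$ depends only on $x_1,\dots,x_d$, and $\theta(x_0)\in\Theta$.

Constants $c,C>0$, including those implicit in $\lesssim$ and $\asymp$, depend only on $\psi,\mathcal B,\mathcal Q,\Theta,K$ and $p$. Statements about rates are for large $n$.

**Example 1** (No nuisance parameter). If $q=1$, as in least squares or quantile regression, then $T(Q)=\theta_0$ is equivalent to the linear constraint $Q\psi_{\theta_0}=0$. The problem is therefore flat.

When level sets are connected, this is the only way to be flat. The second half of the next statement is a version of a known fact about elicitable functionals.

**Proposition 1.** *Under Assumptions 1–3, a problem is flat if and only if, for each $\theta_0\in\Theta$, every connected component of $\{T=\theta_0\}$ is convex. The whole level set is convex if and only if it equals $\{Q\in\mathcal Q:Q\chi=0\}$ for some bounded scalar function $\chi$.*

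**Proposition 2.** *Under Assumptions 1–3, every curved problem satisfies $ch^2\le\Omega(h)\le Ch^{3/2}$ for $0<h\le1$.*

### 3.1. The Best Rate Available to a Forest

We measure what forests can achieve by

$$\mathcal R_n=\sup_{P\in\mathcal P_d}\ \inf_{\text{forests}}\ \Big(\mathbb E_P\big[(\hat\theta-\theta(x_0))^2\big]\Big)^{1/2}.$$

The infimum is over all forests satisfying Specification 1. It is taken inside the supremum, so the splitting rule and the tuning parameters may depend on $P$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold. If the problem is flat, then $\mathcal R_n\asymp n^{-1/(d+2)}$. If it is curved, then $\mathcal R_n\asymp\varepsilon_n$ with $\varepsilon_n$ as in (2), and hence*

$$n^{-1/\left(2+d+\frac12(p-d)\right)}\ \lesssim\ \mathcal R_n\ \lesssim\ n^{-1/\left(2+d+\frac23(p-d)\right)}.$$

*In both cases, a forest that does not depend on $P$ attains the rate $\mathcal R_n$ uniformly over $\mathcal P_d$.*

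In particular, if $\Omega(h)\asymp h^{1/\lambda}$, then the effective dimension is exactly $d+\lambda(p-d)$.

For the lower bound, we let $Q_x$ travel along a strictly convex arc in a level set of $T$. Every leaf then incurs a bias of the same sign, and mixing leaves cannot cancel it. The main difficulty is that an observation used for estimation in one tree is used for splitting in others, so a rule might offset noise with bias. We exclude this by evaluating the forest under a nearby law, under which narrow and wide leaves both overestimate $\theta(x_0)$.

The bound with effective dimension $(p+d)/2$ already holds at a single distribution.

**Theorem 4.** *Suppose that Assumptions 1–3 hold and that the problem is curved. There is a law $P\in\mathcal P_d$, not depending on $n$, under which every forest satisfying Specification 1 has root mean squared error at least $cn^{-2/(p+d+4)}$. If $d=0$, so that $\theta$ is constant, the same $P$ works at every test point.*

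*If in addition $s\le n^\beta$ for some fixed $\beta<(p+d)/(p+d+4)$, then*
$$\mathbb P\big[\,|\hat\theta-\theta(x_0)|\ge cn^{-2/(p+d+4)}\big]\to1,$$
*and intervals $\hat\theta\pm O_P(\sqrt{s/n})$ have coverage tending to zero.*

Thus, in a curved problem, no splitting rule can lower the threshold $\beta_{\min}$ in Theorem 5 of ATW below $(p+d)/(p+d+4)$. The threshold must tend to one with the ambient dimension, even if the target is constant.

### 3.2. Weighting versus Averaging

ATW prefer pooled weights because averaging noisy solutions leaves their bias intact. In a curved problem, however, pooling has a bias of its own.

To compare the two approaches, take a cube of side $\varepsilon$ in $[0,1]^d$ that contains the first $d$ coordinates of $x_0$. Cut its product with $[0,1]^{p-d}$ into $\lceil1/h\rceil^{p-d}$ congruent cells by a regular grid in the last $p-d$ coordinates. Solve the unweighted estimating equation to within $1/n$ in each cell, returning a fixed point of $\mathcal B$ if the cell is empty. Let $\bar\theta$ be the average of the resulting estimates of $\theta$.

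**Theorem 5.** *Under Assumptions 1–3, forests satisfying Specification 1 can attain the minimax rate over $\mathcal P_d$ if and only if the problem is flat.*

*If the problem is curved, there is a $\delta>0$ such that, for infinitely many $n$, a suitably tuned $\bar\theta$ has worst-case root mean squared error at most $Cn^{-\delta}\mathcal R_n$. If $\Omega(h)\asymp h^{1/\lambda}$, this holds for all large $n$, and the error is at most*
$$C\big(n^{-1/(2+d)}+n^{-1/(9/5+d+\lambda(p-d))}\big).$$

## 4. Application: Partial Effects and Instrumental Variables

The scores that ATW use for partial effects and instrumental variables are affine in $t$. For such scores only two rates are possible.

**Proposition 6.** *Under Assumptions 1–3, if $\psi_t$ is affine in $t$, then the effective dimension is $d$ in the flat case and $(p+d)/2$ in the curved case.*

### 4.1. Example: Two Treatments

Let $W_1,W_2,Y\in\{-1,1\}$, and let $\mathcal Q$ consist of the laws
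$$Q(w_1,w_2,y)=\tfrac18\big(1+\rho\,w_1w_2+u_1w_1y+u_2w_2y\big),\qquad |\rho|,|u_1|,|u_2|\le\tfrac14 .$$
Use the score $(Y-\theta W_1-\nu_1W_2-\nu_2)(W_1,W_2,1)^\top$ on $\mathcal B=[-1,1]^3$. The partial effect of $W_1$ is

$$T(Q)=\frac{u_1-\rho u_2}{1-\rho^2}. \tag{3}$$

The roots lie in $[-1/3,1/3]^3$ and the Gram matrix has eigenvalues at least $3/4$, so Assumptions 1 and 2 hold. Take $\Theta=[-1/10,1/10]$. If $T(Q)\in\Theta$, then $|u_1|<1/5$, and changing $u_1$ by $\pm1/20$ verifies Assumption 3.

The laws with $(\rho,u_1,u_2)=(a,a^2,a)$ and $(-a,a^2,-a)$ both have $T=0$, while their midpoint has $T=a^2$. The problem is therefore curved, and its effective dimension is $(p+d)/2$.

For $d=0$, the law in Theorem 4 can be written down. Take $X$ uniform and
$$Q_x(w_1,w_2,y)=\tfrac18\big(1+g(x)w_1w_2\big)\big(1+g(x)w_2y\big),\qquad g(x)=c\,(x_1+\dots+x_p).$$
The first treatment has no effect anywhere, and the model is polynomial in $x$. Yet every forest satisfying Specification 1 with this score has error $\gtrsim n^{-2/(p+4)}$ at every point. By contrast, an experimenter who knows the design correlation $\rho(x)$ can regress $(W_1-\rho(X)W_2)Y/(1-\rho(X)^2)$ on $X$, and this is a flat problem.

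### 4.2. Local Centering

In the example above, $W_1$, $W_2$ and $Y$ all have conditional mean zero. Local centering with the true conditional means therefore changes nothing.

With a single treatment the conclusion is different. The laws $\frac14(1+\rho w+u_2y+u_1wy)$ and the score $(Y-\theta W-\nu)(W,1)^\top$ again give (3). So uncentered causal forests have effective dimension $(p+d)/2$ on this model, as do instrumental forests with instrument $Z=W$. But if $Z$ has mean zero under every $Q\in\mathcal Q$, then $T(Q)=\theta_0$ is equivalent to $Q[Z(Y-\theta_0W)]=0$, and the problem is flat.

Exact centering thus restores the effective dimension $d$ for one treatment, and can fail to do so for two.

## 5. Application: Median Treatment Effects

Let $W\in\{0,1\}$ be a fair coin, let $Y\in[-1,1]$, and fix a real number $r\ge2$. The class $\mathcal Q_r$ consists of the laws under which $Y$ given $W=w$ has distribution function
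$$F_w(y)=\tfrac{1+y}2+G_w(y),\qquad G_w(\pm1)=0,\qquad \|G_w\|_{C^r}\le\tfrac14 .$$
Here the norm is the largest of the sup norms of the continuous derivatives of orders $0,\dots,\lfloor r\rfloor$ and, for non-integer $r$, the Hölder seminorm of the last of these.

We use the quantile regression score $(\frac12-\mathbf 1\{Y\le\nu+\theta W\})(W,1)^\top$, with $\mathcal B=\{|\nu|\le3/4,\ |\nu+\theta|\le3/4\}$ and $\Theta=[-1/5,1/5]$. The target is the difference between the medians of the two arms.

**Proposition 7.** *This problem satisfies Assumptions 1–3 and has $\Omega(h)\asymp h^{2-1/r}$. Its effective dimension is*
$$d+\frac{r}{2r-1}\,(p-d).$$

There is no confounding here, since treatment is completely randomized. Together with Theorem 3, Example 1 and Section 4, this shows that the values of $\lambda$ for which some problem satisfying Assumptions 1–3 has effective dimension $d+\lambda(p-d)$ are exactly
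$$\{0\}\cup[\tfrac12,\tfrac23].$$

## 6. Discussion

Whether a generalized random forest can disregard irrelevant covariates is decided by the estimating equation and the model. In a curved affine problem, the optimal leaf has sides of order $\varepsilon_n$ along relevant covariates and $\sqrt{\varepsilon_n}$ along the others. Some splitting on covariates that do not affect the target, which ATW impose for their proofs, is then necessary. Going faster requires a change to the score or to the way leaves are combined.

Our results have several limits. They do not cover finitely many trees, oblique splits, centering by estimated conditional means, or the choice $s=n/2$ with bounded leaf sizes. The upper bounds use knowledge of the relevant coordinates and of $\Omega$, and we do not show that greedy splitting attains them. Nor do we claim that $\bar\theta$ is minimax optimal in curved problems.

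## Appendix A: Proof of Main Results

Assumptions 1–3 are in force throughout. We first state six lemmas, then prove a general lower bound, and then deduce the theorems. The lemmas and the propositions of the main text are proved in Appendix B.

We use Hoeffding's (1963) inequality: a $U$-statistic of order $s$ whose kernel takes values in an interval of length $b$ satisfies
$$\mathbb P\big[|U-\mathbb EU|>y\big]\le2\exp\big(-2\lfloor n/s\rfloor y^2/b^2\big).$$

### A.1. Geometry of Level Sets

**Lemma 8.** *The functional $T$ is twice continuously differentiable on every simplex in $\mathcal Q$. For $Q,Q'\in\mathcal Q$ and $\Delta,\Delta'\in\mathcal Q-\mathcal Q$:*

1. *$|t(Q)-t(Q')|\le C\|Q-Q'\|$ and $|V_Q-V_{Q'}|\le C\|Q-Q'\|^{1/2}$. Also $T'_Q[\Delta]=\Delta\phi_Q=O(\|\Delta\|)$.*
2. *$|T''_Q[\Delta,\Delta']|\le C(\|\Delta\|^{1/2}\|\Delta'\|+\|\Delta\|\,\|\Delta'\|^{1/2})$.*
3. *If $\|\Delta\|\le h$ and $\|Q-Q'\|\le h$, then $|T''_Q[\Delta,\Delta]-T''_{Q'}[\Delta,\Delta]|\le Ch^2$.*
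4. *If $|\nabla M_\Delta(t(Q))|\le C\|\Delta\|^\zeta$ for all $Q$ and $\Delta$, with $\zeta\le1$, then $\Omega(h)\le Ch^{1+\zeta}$. This hypothesis always holds with $\zeta=1/2$.*

**Lemma 9.** *Let $\bar Q$ be a mixture of laws that share the target value $\theta_0\in\Theta$ and lie within distance $h$ of each other. Then $|T(\bar Q)-\theta_0|\le2\Omega(h)+Ch^2$.*

An *arc* of half-width $A\le1$ and curvature $\kappa$ consists of an affine family $Q_{a,b}=Q_*+aR+bS$, a $C^2$ function $\gamma$ on $[-A,A]$, a height $\eta$, and a level $\theta_0\in\Theta$. We require that, possibly after replacing $\theta$ by $-\theta$, the following hold on the convex set $\mathcal K=\{|a|\le A,\ \gamma(a)\le b\le\eta\}$:

$$\begin{gathered}Q_{a,b}\in\mathcal Q,\qquad |S|\le CQ_{a,b},\qquad \|R\|\le C,\\ T(Q_{a,\gamma(a)})=\theta_0,\qquad \partial_bT(Q_{a,b})\ge c,\\ \gamma\le\eta-c,\qquad|\gamma'|\le C,\qquad\gamma''\ge\kappa\ge c.\end{gathered}$$

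Here $|S|$ is the total variation measure of $S$. We also allow *degenerate* arcs, which have $A=0$, $R=0$, $\gamma=0$, $\kappa=1$, and no condition on derivatives of $\gamma$. By Assumption 3 and Lemma 8, $Q+b(Q^+-Q)$ is a degenerate arc whenever $T(Q)\in\Theta$.

**Lemma 10.** *Suppose that the problem is curved.*

1. *There is an arc with $A>0$.*
2. *For every small enough $h$, there is an arc with $A\ge h/4$ and $\kappa\ge c\,\Omega(h)/h^2$. Its constants do not depend on $h$.*

### A.2. Sampling Error

Fix a reference law $Q_0\in\mathcal Q$ with root $t_0$. For functions on $\mathcal B$, define the norm
$$[\mathcal E]=|\mathcal E(t_0)|+\sup_{t\ne t_0}\frac{|\mathcal E(t)-\mathcal E(t_0)|}{|t-t_0|^{1/5}}.$$
Note that $\sup|\mathcal E|\le C[\mathcal E]$.

**Lemma 11.** *If $\hat Q$ is the empirical law of $N\ge1$ independent draws from $Q\in\mathcal Q$, then $\mathbb E\,[M_{\hat Q-Q}]^2\le C/N$.*

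**Lemma 12.** *Let $Q\in\mathcal Q$, let $\hat Q$ be any probability law, and let $(\hat\theta,\hat\nu)$ minimize $|M_{\hat Q}|$ to within $1/n$. Then $|\hat\theta-T(Q)|\le C(\|\hat Q-Q\|+1/n)$. Moreover, for every $\delta>0$,*
$$\big|\hat\theta-T(Q)-(\hat Q-Q)\phi_{Q_0}\big|\le\delta\|Q-Q_0\|^2+C_\delta\big([M_{\hat Q-Q}]^{10/9}+1/n\big).$$

Next, we rewrite the forest. Fix $J$ and the seed, and hence the leaf $L$. Let $N$ be the number of indices $i\notin J$ with $X_i\in L$, and let $\hat Q_L$ be the empirical law of the corresponding $O_i$.

By symmetry, averaging over $I$ gives these $N$ observations equal weights. Their total weight is the probability $\pi=\pi(N)$ that $I$ contains at least one of them. This probability is nondecreasing in $N$, and $\pi(N)\le sN/n$. Writing $\operatorname{Av}$ for the average over $J$ and the seed, we get

$$\sum_i\alpha_i\delta_{O_i}=\langle\hat Q_L\rangle,\qquad\text{where}\quad\langle\,\cdot\,\rangle=\frac{\operatorname{Av}[\pi\,\cdot\,]}{\Pi},\quad \Pi=\operatorname{Av}[\pi], \tag{4}$$

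whenever $\Pi>0$.

Put $\ell=\log n$ and $v(x)=\prod_j|x_j-x_{0j}|$. A box containing both $x$ and $x_0$ has volume at least $v(x)$. Since $1+y\ge y^{1-1/\ell}$,

$$\int_{[0,1]^p}\frac{dx}{1+nv(x)}\le\frac en\int v^{-1+1/\ell}\le\frac{e(2\ell)^p}n. \tag{5}$$

Call a leaf *small* if $n\operatorname{vol}(L)<\ell^{10p}$, and let $\bar\Pi=\mathbb E\,\Pi$.

**Lemma 13.** *Suppose that $X$ is uniform and that Specification 1 holds. Then $\bar\Pi\ge c\ell^{-2p}$ and, with probability at least $1-n^{-2}$,*
$$\Pi\le C\bar\Pi\qquad\text{and}\qquad\operatorname{Av}\big[\pi\mathbf 1\{L\text{ small}\}\big]\le\ell^{-72p}\,\Pi .$$

### A.3. A Lower Bound for All Splitting Rules

For a box $L$, let $\operatorname{diam}L$ be its longest side. Let $\operatorname{diam}_dL$ be the longest of its first $d$ sides, or zero if $d=0$.

Fix an arc and a small constant $c_0$. Let $g:[0,1]^p\to[-A,A]$ be $c_0$-Lipschitz and such that, for uniform $X$ and every box $L\ni x_0$,

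$$\operatorname{Var}\big[g(X)\mid X\in L\big]\ge c\min\{A,\operatorname{diam}L\}^2. \tag{6}$$

One choice is $g(x)=(c_0A/p)\sum_j\sin((x_j-x_{0j})/A)$, with $g=0$ if $A=0$. Indeed, the coordinates are independent on $L$, and the variance of the sine over an interval of length $y$ containing $0$ is at least $c\min\{1,y\}^2$. For an arc that does not change with $n$, the function $g(x)=(c_0A/p)\sum_jx_j$ also works, and it does so for all $x_0$ at once.

Let $\tau(x)=c_0\max_{j\le d}|x_j-x_{0j}|$, with $\tau=0$ if $d=0$. Define $P$ by taking $X$ uniform and

$$Q_x=Q_{g(x),b(x)},\qquad\text{where $b(x)$ solves}\quad T(Q_{g(x),b(x)})=\theta_0+\tau(x). \tag{7}$$

On $\mathcal K$ we have $c\le\partial_bT\le C$ and $|\partial_aT|\le C$. So, for small $c_0$, the solution exists, is a $C$-Lipschitz function of $(g(x),\tau(x))$, and satisfies
$$\gamma(g(x))+c\tau(x)\le b(x)\le\eta-c.$$
In particular, $P\in\mathcal P_d$ and $\theta(x_0)=\theta_0$. Finally, put
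$$\Gamma(L)=\kappa\min\{A,\operatorname{diam}L\}^2+\operatorname{diam}_dL .$$

**Proposition 14.** *Let $n^{-1/2}\le\varepsilon=o(1)$. Suppose that a set $D$ satisfies $n\varepsilon^2\operatorname{vol}(D)\le C$, and that $\Gamma(L)\ge c\varepsilon$ for every box $L\ni x_0$ not contained in $D$. Then, under (7), every forest satisfying Specification 1 has root mean squared error $\gtrsim\varepsilon$.*

*Proof.* We begin by tilting $P$. Let
$$\mu(x)=\varepsilon\mathbf 1_D(x)+\ell^{-p/2}(1+nv(x))^{-1/2}.$$
Under $P'$, let $X$ be uniform and let the conditional laws be $Q'_x=Q_x+\mu(x)S$. Since $\sup\mu\to0$, these laws have parameters in $\mathcal K$. By (5) and $|S|\le CQ_x$, we have $\chi^2(P'\,\|\,P)\le C\int\mu^2\le C/n$. Writing $\mathbb E'$ for expectation under $P'$, Cauchy–Schwarz gives

$$\mathbb E'|\hat\theta-\theta_0|\le C\big(\mathbb E_P[(\hat\theta-\theta_0)^2]\big)^{1/2}. \tag{8}$$

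It remains to bound the left side from below.

*The population bias.* Let $Q'_L$ and $\mu_L$ be the averages of $Q'_x$ and $\mu(x)$ over $L$, and put
$$\sigma(L)=\ell^{-p/2}(1+n\operatorname{vol}L)^{-1/2}.$$
Because $v\le\operatorname{vol}L$ on $L$, we have $\mu_L\ge\sigma(L)+\varepsilon\mathbf 1\{L\subset D\}$. Hence every leaf satisfies

$$\Gamma(L)+\mu_L\ge c\varepsilon+\sigma(L). \tag{9}$$

Let $\bar Q=\langle Q'_L\rangle=Q_{\bar a,\bar b}$. Here $\bar a$ and $\bar b$ are the means of $g$ and $b+\mu$ under the corresponding mixture of uniform laws on leaves.

Since $\gamma''\ge\kappa$, the mean of $\gamma(g)$ under this mixture exceeds $\gamma(\bar a)$ by at least $\kappa/2$ times the variance of $g$. That variance is at least the average of the within-leaf variances. Also, the mean of $\tau$ on $L$ is at least $c_0\operatorname{diam}_d(L)/4$. Using (6), we obtain
$$T(\bar Q)-\theta_0\ge c\big(\bar b-\gamma(\bar a)\big)\ge c\langle\Gamma(L)+\mu_L\rangle .$$

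On the other hand, for $x\in L$,
$$\|Q'_x-Q_{x_0}\|\le C\big(\min\{A,\operatorname{diam}L\}+\operatorname{diam}_dL+\mu(x)\big).$$
Since $\kappa\ge c$, Jensen's inequality gives $\|\bar Q-Q_{x_0}\|^2\le C\langle\Gamma(L)+\mu_L\rangle$. Combining these bounds with (9),

$$T(\bar Q)-\theta_0\ge c\big(\varepsilon+\langle\sigma(L)\rangle+\|\bar Q-Q_{x_0}\|^2\big). \tag{10}$$

This holds for every realization of the data with $\Pi>0$.

*The sampling error.* Take $Q_0=Q_{x_0}$ as the reference law. For a leaf with $N\ge1$, put
$$e_L=(\hat Q_L-Q'_L)\phi_{Q_0},\qquad Z_L=[M_{\hat Q_L-Q'_L}].$$
Apply Lemma 12 to $\hat Q=\langle\hat Q_L\rangle$ and $Q=\bar Q$, with $\delta$ smaller than the constant in (10). By (4), the triangle inequality for $[\,\cdot\,]$, and $1/n=o(\varepsilon)$,
$$\hat\theta-\theta_0\ge\big\langle c\varepsilon+c\sigma(L)+e_L\big\rangle-C\langle Z_L\rangle^{10/9}.$$

Let $w_L=\ell^{-8p}$ for small leaves and $w_L=1$ for the others, and let $\mathcal G$ be the event in Lemma 13. Applying Hölder's inequality separately to the two kinds of leaves gives $\langle Z_L\rangle^{10/9}\le2\langle w_LZ_L^{10/9}\rangle$ on $\mathcal G$. Since $\hat\theta$ and $e_L$ are bounded, the following holds in all cases, including $\Pi=0$:

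$$\Pi\,(\hat\theta-\theta_0)\ge\operatorname{Av}\Big[\pi\big(c\varepsilon+c\sigma(L)+e_L-Cw_LZ_L^{10/9}\big)\Big]-C\mathbf 1_{\mathcal G^c}. \tag{11}$$

*Taking expectations.* The average in (11) is linear over trees, so dependence between trees no longer matters. Condition on the data in $J$, the seed and $N$. By honesty, $\hat Q_L$ is then the empirical law of $N$ independent draws from $Q'_L$. So $e_L$ has conditional mean zero and, by Lemma 11, $Z_L^{10/9}$ has conditional mean at most $C(1+N)^{-5/9}$.

Given $L$, the count $N$ is binomial with parameters $n-s/2$ and $\operatorname{vol}L$. As $\pi(N)$ increases and $(1+N)^{-5/9}$ decreases, Chebyshev's association inequality gives
$$\mathbb E'\big[\pi Z_L^{10/9}\mid L\big]\le C\,\mathbb E'[\pi\mid L]\,(1+n\operatorname{vol}L)^{-5/9}.$$
For both kinds of leaves,
$$\frac{w_L(1+n\operatorname{vol}L)^{-5/9}}{\sigma(L)}=w_L\,\ell^{p/2}(1+n\operatorname{vol}L)^{-1/18}\le\ell^{-p/18}.$$
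Thus, for large $n$, the term $c\sigma(L)$ in (11) absorbs the remainder in expectation, and
$$\mathbb E'\big[\Pi(\hat\theta-\theta_0)\big]\ge c\varepsilon\bar\Pi-Cn^{-2},$$
where $\bar\Pi$ is computed under $P'$.

By Lemma 13, the left side is at most $C\bar\Pi\,\mathbb E'|\hat\theta-\theta_0|+Cn^{-2}$, and $n^{-2}=o(\varepsilon\bar\Pi)$. Hence $\mathbb E'|\hat\theta-\theta_0|\ge c\varepsilon$, and (8) finishes the proof. ∎

### Proof of Theorem 3

*Lower bounds.* Let $D(\varepsilon,h)$ be the set of $x$ with $|x_j-x_{0j}|\le\varepsilon$ for $j\le d$ and $|x_j-x_{0j}|\le h$ for $j>d$.

In the flat case, apply Proposition 14 with a degenerate arc, $\varepsilon=n^{-1/(d+2)}$ and $D=D(\varepsilon,1)$.

In the curved case, Proposition 2 shows that $\varepsilon_n$ lies between the two rates displayed in the theorem. Define $h$ by $(nh^{p-d})^{-1/(d+2)}=\varepsilon_n/2$. Since $\varepsilon_n\gtrsim n^{-2/(p+d+4)}$ and $d<p$, we have $h\to0$. By (2), $\Omega(h)\ge\varepsilon_n$.

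Take the arc from Lemma 10(2), and let $D=D(\varepsilon_n,h)$. Then $n\varepsilon_n^2\operatorname{vol}(D)\le C$. A box $L\ni x_0$ not contained in $D$ has
$$\Gamma(L)\ge\min\{\varepsilon_n,\kappa h^2/16\}\ge c\varepsilon_n.$$
Proposition 14 now gives $\mathcal R_n\ge c\varepsilon_n$.

*Upper bounds.* Let $P\in\mathcal P_d$. Consider a box $L$ whose first $d$ coordinates stay within $\varepsilon$ of those of $x_0$ and whose other sides are at most $h$. Let $Q_L$ be the law of $O$ given $X\in L$.

Replacing the first $d$ coordinates of $x$ by those of $x_0$ moves $Q_x$ by at most $\varepsilon$. The resulting laws form a connected subset of $\{T=\theta(x_0)\}$ with diameter at most $h$. In the flat case, their mixtures remain in this level set, by Proposition 1 and approximation by finite mixtures. In the curved case, Lemma 9 and Proposition 2 apply. Thus

$$|T(Q_L)-\theta(x_0)|\le\begin{cases}C\varepsilon&\text{if the problem is flat,}\\ C(\varepsilon+\Omega(h))&\text{if it is curved.}\end{cases} \tag{12}$$

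In the flat case, take $\varepsilon=n^{-1/(d+2)}$ and $h=1$. In the curved case, take $\varepsilon=\varepsilon_n$ and an $h$ for which the maximum in (2) is at most $2\varepsilon_n$.

Let every tree return the same box $L\ni x_0$, with sides $\varepsilon$ and $h$. Then $n\operatorname{vol}L\ge c\varepsilon^{-2}$, so Specification 1 holds with $s=2\lfloor n/2\rfloor$ and $k=\lfloor s\operatorname{vol}L\rfloor$. By symmetry, the weights are uniform on the $N'$ sample points in $L$. Lemmas 11 and 12 give
$$\mathbb E\big[(\hat\theta-T(Q_L))^2\big]\le C\,\mathbb E\big[(1+N')^{-1}\big]\le C\varepsilon^2,$$
and (12) completes the proof. ∎

### Proof of Theorem 4

Use (7) with the fixed arc of Lemma 10(1) and the linear choice of $g$. This law does not depend on $n$, and for $d=0$ it does not depend on $x_0$. Proposition 14, with $\varepsilon=n^{-2/(p+d+4)}$ and $D=D(\varepsilon,\sqrt\varepsilon)$, gives the first claim. The law displayed in Section 4.1 arises in this way from the arc $\rho=u_2=a$, $u_1=b$, $\gamma(a)=a^2$.

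Now let $s\le n^\beta$, so that $\sqrt{s/n}$ is smaller than $\varepsilon$ by a power of $n$. For bounded $f$, the sum $\sum_i\tilde\alpha_if(O_i)$ is a $U$-statistic of order $s$ with bounded kernel. Its mean is $\bar\Pi\,Q^\circ f$, where $Q^\circ=\mathbb E[\pi Q_L]/\bar\Pi$ is a non-random element of $\mathcal Q$.

Apply Hoeffding's inequality to $f=1$, to the coordinates of $\psi_t$, and to $\sup_{|t'-t|\le n^{-4}}|\psi_{t'}-\psi_t|$, for all $t$ in an $n^{-4}$-net of $\mathcal B$ of polynomial size. By Assumption 2 and $\bar\Pi\ge c\ell^{-2p}$, with probability at least $1-n^{-2}$,
$$\Big\|\sum_i\alpha_i\delta_{O_i}-Q^\circ\Big\|\le C\ell^{2p+1}\sqrt{s/n}=o(\varepsilon).$$

Lemma 12 now shows that $\hat\theta-T(Q^\circ)$ is $o(\varepsilon)$ in $L_2$. The first claim then forces $|T(Q^\circ)-\theta(x_0)|\ge c\varepsilon$, and the remaining claims follow. ∎

### Proof of Theorem 5

*The flat case.* Take $Q$ with $T(Q)$ in the interior of $\Theta$, let $X$ be uniform, and put $\varepsilon=n^{-1/(d+2)}$. Compare $Q_x\equiv Q$ with
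$$Q_x=Q+c_0\big(\varepsilon-\max_{j\le d}|x_j-x_{0j}|\big)_+(Q^+-Q).$$
Both laws lie in $\mathcal P_d$. Their $\chi^2$ divergence is $O(1/n)$, and their targets at $x_0$ differ by at least $c\varepsilon$. By Le Cam's two-point bound, the minimax error is at least $c\varepsilon$. Theorem 3 shows that a forest attains this rate.

*The curved case.* Condition on the cell to which each observation belongs, so that the cell estimates are independent. Apply Lemmas 11 and 12 with $Q_0=Q=Q_L$. For a cell $L$ with $N'$ observations, the error relative to $T(Q_L)$ has mean $O((1+N')^{-5/9})$ and second moment $O((1+N')^{-1})$.

A binomial count satisfies $\mathbb E[(1+N')^{-2}]\le2(\mathbb EN')^{-2}$, and here $\mathbb EN'\asymp n\varepsilon^dh^{p-d}$. Together with (12), this bounds the root mean squared error of $\bar\theta$ by

$$C\Big(\varepsilon+\Omega(h)+(n\varepsilon^dh^{p-d})^{-5/9}+(n\varepsilon^d)^{-1/2}\Big). \tag{13}$$

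If $\Omega(h)\asymp h^{1/\lambda}$, take $\varepsilon$ to be the larger of the two rates in the theorem, and $h=\varepsilon^\lambda$. Then (13) is $O(\varepsilon)$.

In general, let $\iota=1/(10p)$. There are arbitrarily small $z$ with $\Omega(z^{1+\iota})\le z^\iota\Omega(z)$. Otherwise, $\Omega(z)/z$ would increase along the iterates of $z\mapsto z^{1+\iota}$, contradicting $\Omega(z)\le Cz^{3/2}$.

For such a $z$, let $n=\lceil\Omega(z)^{-d-2}z^{d-p}\rceil$. Both terms in (2) are monotone in $h$, so $\varepsilon_n\ge\Omega(z)/2$. Choose $\varepsilon=z^\iota\Omega(z)$ and $h=z^{1+\iota}$. The last two terms in (13) are then at most
$$\Omega(z)^{10/9}z^{-1/18}\le Cz^{1/9}\Omega(z)\qquad\text{and}\qquad z^{1/2-1/20}\,\Omega(z).$$
So (13) is at most $Cz^\iota\Omega(z)\le Cz^\iota\mathcal R_n$. Finally, Proposition 2 gives $n\le Cz^{-(p+d+4)}$, so we may take $\delta=\iota/(p+d+4)$. ∎

## Appendix B: Technical Results

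### Proof of Lemma 8

Assumption 1 gives $|t(Q)-t(Q')|\le K|M_{Q'}(t(Q))|\le K\|Q-Q'\|$.

By Taylor's formula, $|\nabla M_\Delta(t(Q))|\le C(\|\Delta\|/y+y)$ for $0<y\le1/K$. Optimizing over $y$,

$$|\nabla M_\Delta(t(Q))|\le C\|\Delta\|^{1/2}. \tag{14}$$

The bound on $V_Q-V_{Q'}$ follows.

Differentiability comes from the implicit function theorem. Write $y_\Delta=V_Q^{-1}M_\Delta(t(Q))$ and $U_\Delta=V_Q^{-1}\nabla M_\Delta(t(Q))$. Implicit differentiation gives $T'_Q[\Delta]=-\xi^\top y_\Delta$ and
$$T''_Q[\Delta,\Delta']=\xi^\top\Big(U_\Delta y_{\Delta'}+U_{\Delta'}y_\Delta-V_Q^{-1}\nabla^2M_Q(t(Q))[y_\Delta,y_{\Delta'}]\Big).$$
This proves parts 1 and 2. It also proves part 4, because the midpoint discrepancy of a chord with direction $\Delta$ is at most $\frac18\sup_Q|T''_Q[\Delta,\Delta]|$.

For part 3, the term involving $\nabla^2M$ is $O(h^2)$ at both laws. In passing from $Q$ to $Q'$, the root moves by $O(h)$ and $V^{-1}$ moves by $O(h^{1/2})$. Hence $U_\Delta$, which is $O(h^{1/2})$, changes by $O(h)$. Likewise $y_\Delta$, which is $O(h)$, changes by $O(h^{3/2})$, by (14). Their product therefore changes by $O(h^2)$. ∎

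### Proof of Lemma 9

By Taylor's formula and Lemma 8(3), every $Q\in\mathcal Q$ within distance $h$ of $\bar Q$ satisfies
$$T(Q)=T(\bar Q)+T'_{\bar Q}[Q-\bar Q]+\tfrac12T''_{\bar Q}[Q-\bar Q,Q-\bar Q]+O(h^2).$$

Let $Q_1,Q_2$ be independent draws from the mixing distribution, and put $H=\mathbb E\,T''_{\bar Q}[Q_1-\bar Q,Q_1-\bar Q]$. Apply the expansion to $Q_1$ and to $(Q_1+Q_2)/2$. Linear terms and cross terms have mean zero, so
$$\theta_0=T(\bar Q)+\tfrac12H+O(h^2),\qquad\mathbb E\,T\big(\tfrac{Q_1+Q_2}2\big)=T(\bar Q)+\tfrac14H+O(h^2).$$
The left sides differ by at most $\Omega(h)$. Thus $|H|\le4\Omega(h)+Ch^2$, and the claim follows. ∎

### Proof of Lemma 10

Choose $Q,Q'$ at a level $\theta_0\in\Theta$, with $\|Q-Q'\|\le h$, whose midpoint $Q_m$ has $\omega=|T(Q_m)-\theta_0|\ge\Omega(h)/2$. After changing the sign of $\theta$ if needed, we may assume $T(Q_m)>\theta_0$.

Let $Q^\pm$ be the laws that Assumption 3 attaches to $Q$. Put $\Delta=Q'-Q$ and $S^\pm=Q^\pm-Q_m$, and define
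$$G(u,b,b')=T(Q_m+u\Delta+bS^++b'S^-)-\theta_0,\qquad b,b'\ge0,\quad 2|u|+b+b'\le1.$$
The argument of $T$ is a mixture of $Q,Q',Q^+$ and $Q^-$.

We have $\pm T'_Q[S^\pm]\ge1/K-Ch$. By Lemma 8(2), there is therefore a constant $\eta_0\le1/8$ such that

$$\partial_bG\ge c\quad\text{and}\quad\partial_{b'}G\le-c\qquad\text{whenever }h,b,b'\le\eta_0. \tag{15}$$

*Part 1.* Fix a small $h$. Let $(u_-,u_+)$ be the connected component of $\{u:G(u,0,0)>0\}$ that contains $0$.

Since $|G(u,0,0)|\le Ch(1-2|u|)$, (15) shows that on this interval $G(u,0,\cdot)$ has a unique root $z(u)$ in $(0,\eta_0(1-2|u|))$. The function $z$ is $C^2$ and positive, and it tends to zero at both ends. It is therefore not convex, so $z''(u_*)<0$ at some $u_*$. Set
$$Q_{a,b}=Q_m+(u_*+a)\Delta+(z(u_*)-b)S^-,\qquad\gamma(a)=z(u_*)-z(u_*+a),\qquad\eta=z(u_*)/2.$$
For small $A>0$, this is an arc. In particular, $|S^-|\le CQ_{a,b}$ holds because the weights of $Q,Q'$ and $Q^-$ are bounded below on $\mathcal K$.

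*Part 2.* Let $C_1$ be a large constant. If $\Omega(h)\le C_1h^2$, the arc from part 1 suffices. So assume $\Omega(h)>C_1h^2$.

The function $f(u)=G(u,0,0)$ vanishes at $\pm1/2$ and equals $\omega$ at $0$. Hence $f''=-8\omega$ at some point. By Lemma 8(2), $f''=O(h^{3/2})$, and so $f$ and $f'$ are also $O(h^{3/2})$.

Fix $b'=C_2h^{3/2}$, with $C_2$ large enough that $G(u,0,b')<0$ for $|u|\le1/4$. By (15), $G(u,\cdot,b')$ has a root $z(u)\in(0,Ch^{3/2}]$. At $(u,z(u),b')$, Lemma 8 gives
$$G_{uu}=-8\omega+O(h^2),\qquad G_{ub}=O(h^{1/2}),\qquad G_{bb}=O(1),\qquad G_u=f'(u)+O(h^2).$$
It follows that $z'=-G_u/G_b=O(h^{3/2})$ and
$$G_b\,z''=-\big(G_{uu}+2G_{ub}z'+G_{bb}(z')^2\big)=8\omega+O(h^2).$$
The implied constants do not depend on $C_1$. So $z''\ge c\,\Omega(h)$ once $C_1$ is large.

Now take
$$Q_*=Q_m+b'S^-,\quad R=\Delta/h,\quad S=S^+,\quad\gamma(a)=z(a/h),\quad A=h/4,\quad\eta=\eta_0.$$
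On $\mathcal K$, the weights of $Q$ and $Q'$ are at least $1/8$. Hence $|S|\le KQ+Q_m\le CQ_{a,b}$. The other requirements were verified above. ∎

### Proof of Lemma 11

We use Theorems 2.14.2 and 2.14.5 of van der Vaart and Wellner (1996). For a class $\mathcal F$ with envelope $F$, they bound the $L_2$ norm of $\sqrt N\sup_{f\in\mathcal F}|(\hat Q-Q)f|$ by
$$C\|F\|_{L_2(Q)}\int_0^1\sqrt{1+\log N_{[\,]}\big(y\|F\|_{L_2(Q)},\mathcal F,L_2(Q)\big)}\,dy.$$

Apply this to each coordinate of $\{\psi_t-\psi_{t_0}:|t-t_0|\le\delta\}$. By Assumption 2, we can choose an envelope with norm $\asymp\delta^{1/4}$. Covering the parameter ball by balls of radius $cy^4\delta$ bounds the bracketing number by $(C/y)^{4q}$.

Thus, with $\mathcal E=M_{\hat Q-Q}$, the supremum of $|\mathcal E(t)-\mathcal E(t_0)|$ over this ball has $L_2$ norm at most $C\delta^{1/4}N^{-1/2}$. Divide by $\delta^{1/5}$ and sum over dyadic $\delta\le C$. Together with $\mathbb E|\mathcal E(t_0)|^2\le C/N$, this proves the claim. ∎

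### Proof of Lemma 12

Write $\mathcal E=M_{\hat Q-Q}$, $\bar t=t(Q)$ and $\hat t=(\hat\theta,\hat\nu)$. Comparing $\hat t$ with $\bar t$ gives $|M_Q(\hat t)|\le2\|\hat Q-Q\|+1/n$. Assumption 1 then bounds $|\hat t-\bar t|$, which proves the first claim.

Put $z=[\mathcal E]+1/n$ and $r=\|Q-Q_0\|$. The left side of the second claim is $O(z)$, so we may assume that $z$ is below a small constant.

For $|t-\bar t|\le Cz$, we have $|t-t_0|\le C(r+z)$. Taylor's formula and Lemma 8(1) give
$$M_{\hat Q}(t)=V_{Q_0}(t-\bar t)+\mathcal E(t_0)+O\big(z(r+z)^{1/5}\big).$$

The leading part vanishes at $t^*=\bar t-V_{Q_0}^{-1}\mathcal E(t_0)$, and $t^*\in\mathcal B$ because $z$ is small. Since $|M_{\hat Q}(\hat t)|\le|M_{\hat Q}(t^*)|+1/n$, using the expansion at both points yields
$$|\hat t-t^*|\le C\big(zr^{1/5}+z^{6/5}+1/n\big).$$
By Young's inequality, $Czr^{1/5}\le\delta r^2+C_\delta z^{10/9}$. Finally, $\xi^\top t^*=T(Q)+(\hat Q-Q)\phi_{Q_0}$. ∎

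### Proof of Lemma 13

By (5), $\operatorname{vol}\{v\le y\}\le C\ell^py$ for $y\ge1/n$. So the count $N_*=\#\{i:nv(X_i)\le\ell^{10p}\}$ has mean $O(\ell^{11p})$. By Chernoff's bound, $N_*\le\ell^{12p}$ with probability at least $1-n^{-3}$. A small leaf contains at most $N_*$ sample points.

*Case $k>\ell^{12p}$.* A small leaf has volume below $k/s$, so it must contain $k$ points of $J$. Hence there are no small leaves when $N_*\le\ell^{12p}$.

The expected number of $i\in J$ with $v(X_i)\le1/s$ is $O(\ell^p)=o(k)$. Thus $\operatorname{vol}L\ge1/s$ with probability at least $1/2$. Since $\bar\Pi$ is the probability that $L$ contains a point of $I$, we get $\bar\Pi\ge c$. As $\Pi\le1$, the claims follow.

*Case $k\le\ell^{12p}$.* Now $n/s\ge\ell^{88p}$. The expected number of $i\in J$ with $v(X_i)\le\ell^{-2p}/s$ is $o(1)$. Thus $\operatorname{vol}L\ge\ell^{-2p}/s$ with probability at least $1/2$, and $\bar\Pi\ge c\ell^{-2p}$.

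The quantity $\Pi=\sum_i\tilde\alpha_i$ is a $U$-statistic of order $s$ with kernel in $[0,1]$. By Hoeffding's inequality, $|\Pi-\bar\Pi|\le\bar\Pi/2$ with probability at least $1-n^{-3}$. When both events occur, each small leaf has
$$\pi\le sN_*/n\le\ell^{-76p}\le\ell^{-72p}\,\Pi .$$
This proves the lemma. ∎

### Proof of Propositions 1 and 2

Suppose that the problem is curved, and take the arc of Lemma 10(1). The laws $Q_{\pm a,\gamma(\pm a)}$ lie in one component of a level set, at distance at most $Ca$. Their midpoint has target at least $\theta_0+c\kappa a^2$. So this component is not convex, and $\Omega(h)\ge ch^2$ for small $h$. Monotonicity extends the bound to $h\le1$. The upper bound in Proposition 2 is Lemma 8(4).

Suppose instead that $\Omega(h)=0$ for some $h>0$. By repeated bisection and continuity, a level set contains the segment between any two of its elements at distance at most $h$.

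Any two laws in one component are joined by a finite chain $Q_1,\dots,Q_m$ in the level set, with steps of length at most $h$. The set of probability vectors $w$ with $T(\sum_jw_jQ_j)=\theta_0$ is closed and locally convex, and one of its components contains all the vertices. The Tietze–Nakajima theorem (Tietze, 1928) states that a closed, connected, locally convex subset of Euclidean space is convex. So the segment from $Q_1$ to $Q_m$ lies in the level set.

Finally, a set of the form $\{Q:Q\chi=0\}$ is clearly convex. Conversely, let $\{T=\theta_0\}$ be convex, fix $Q$ in it, and put $\chi=\phi_Q$. If $T(Q')=\theta_0$, then differentiating along the segment from $Q$ to $Q'$ gives $Q'\chi=0$.

Now suppose that $Q'\chi=0$ but $T(Q')>\theta_0$. For small $b>0$, the law $Q''=(1-b)Q+bQ^-$ has $T(Q'')<\theta_0$ and $Q''\chi<0$. Some law strictly between $Q'$ and $Q''$ then has target $\theta_0$ and gives $\chi$ a negative mean, which is a contradiction. The case $T(Q')<\theta_0$ is symmetric. ∎

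### Proof of Proposition 6

If $M_\Delta$ is affine, then $|\nabla M_\Delta|\le C\|\Delta\|$. Lemma 8(4) gives $\Omega(h)\le Ch^2$. The result follows from Proposition 2 and Theorem 3. ∎

### Proof of Proposition 7

The densities lie in $[1/4,3/4]$, the medians $m_0,m_1$ lie in $[-1/2,1/2]$, and
$$M_Q(t)=\tfrac12\Big(\tfrac12-F_1(\nu+\theta),\ \ 1-F_1(\nu+\theta)-F_0(\nu)\Big)^\top.$$
Assumptions 1 and 2 follow.

For Assumption 3, note that $F^\pm(y)=(1+y)/2\mp(1-y^2)/8$ are admissible and have medians $\pm(\sqrt5-2)$. If $|m_1-m_0|\le1/5$, then $m_1\le1/10$ or $m_0\ge-1/10$. To obtain $Q^+$, replace $F_1$ by $F^+$ in the first case, and $F_0$ by $F^-$ in the second. Then $Q^+\le3Q$, and $Q^+\phi_Q$ equals
$$\frac{1/2-F^+(m_1)}{F_1'(m_1)}\qquad\text{or}\qquad\frac{F^-(m_0)-1/2}{F_0'(m_0)},$$
respectively. In either case it is at least $c$. The construction of $Q^-$ is symmetric.

The Landau–Kolmogorov inequality on $[-3/4,3/4]$ states that $\|f'\|_\infty\le C\|f\|_\infty^{1-1/r}\|f\|_{C^r}^{1/r}$. So Lemma 8(4) applies with $\zeta=1-1/r$, and $\Omega(h)\le Ch^{2-1/r}$.

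For the reverse inequality, let $\varphi$ be a smooth function supported in $(-1,1)$ that equals one on $[-1/2,1/2]$. For small $a>0$, put $l=C_1a^{1/r}$. For $z\in\{-a,a\}$, define $Q^z$ by
$$G_1(y)=-\tfrac z2\,\varphi(y),\qquad G_0(y)=\varphi(y)\Big(-\tfrac z2+z\sin\tfrac{y-z}l\Big).$$
The $C^r$ norms are at most $Cal^{-r}$, which is below $1/4$ if $C_1$ is large.

Under $Q^z$, both arms have median $z$. Thus $T(Q^a)=T(Q^{-a})=0$, and $\|Q^a-Q^{-a}\|\le Ca$. Under the midpoint of these two laws, $F_1(0)=1/2$ while $F_0(0)=1/2-a\sin(a/l)$. Its two medians therefore differ by at least $a\sin(a/l)\ge ca^{2-1/r}$.

Hence $\Omega(h)\asymp h^{2-1/r}$, and Theorem 3 gives the effective dimension. ∎
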